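\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem*{asm1}{Assumption 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fs}{\pi^{\textrm{fs}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Best arm identification when nature can adapt]{A fixed allocation is minimax optimal for best arm identification when nature can adapt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study best arm identification when nature, like the experimenter, may react to the data. Nature can revise the mean outcomes by any amount during the experiment, and regret is measured at their time averages. In the diffusion regime with known variances, we show that a constant sampling rule is minimax optimal for any number of arms, and that minimax regret is the value of an information design problem. With two arms the optimal proportions are the Neyman allocation, but it is no longer optimal to adopt the apparent winner. The optimal function of the usual test statistic is unique, is randomized, and solves a differential equation. In standard errors, minimax regret lies between $0.44$ and $0.45$, against $0.17$ for constant means. The same solution gives the sharp large-sample minimax regret for any fixed number of arms when an adaptive adversary chooses outcomes in $[0,1]$.
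\end{abstract}
\maketitle

\section{Introduction}

An agent who experiments in order to select a treatment may change the design as the data arrive. \citet{adusumilli2022} showed that with two treatments this freedom has no value under the minimax regret criterion. The agent should sample in proportion to the standard deviations, which is the Neyman allocation, and adopt the treatment with the higher average outcome. The proof treats the problem as a game against nature. In that game only one player can react to the data, since nature commits to the mean outcomes at the start.

This paper asks what happens when nature can react too. The question matters whenever interim results are visible to someone who influences which units enter the experiment, such as a recruiter or a sponsor. We let the means depend on past data, and we judge the agent by their averages over the experiment.

The game can be solved for any number $K$ of treatments. In the diffusion regime with known variances, a constant sampling rule is minimax optimal (Theorem \ref{thm:K}). Its regret is
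\[
\sup_{G}\ \E\max_{a}\big(\E[W_a\mid G]-W_a\big),
\]
where $W$ is the vector of sampling errors and $G$ ranges over all signals about $W$. Nature comes arbitrarily close to this value by changing the means just once.

With two treatments, the Neyman allocation survives but the implementation rule does not (Theorem \ref{thm:two}). In standard errors, adopting the apparent winner has maximum regret $\sqrt{2/\pi}\approx0.80$, while minimax regret is a constant $\kappa\in(0.44,0.45)$. We find $\kappa$ and the optimal rule exactly, in terms of a differential equation. That rule selects the apparent loser with a probability that decays only like the reciprocal of the test statistic. Finally, for outcomes in $[0,1]$ chosen by an adaptive adversary, we obtain the limit of $\sqrt n$ times minimax regret for every fixed $K$ (Theorem \ref{thm:bounded}).

The closest earlier work concerns a nature that varies over time but ignores the data. \citet{abbasi2018} show that uniform sampling attains the optimal gap-dependent error rate against such an adversary, up to constants in the exponent, using a two-phase lower bound. \citet{xiong2024} treat linear bandits, and \citet{qin2022} treat exogenous variation in the population. For constant means and a given allocation, \citet{joo2025} characterizes the minimax regret rule with $K$ arms and finds it to be deterministic. We do not know of an earlier exact solution, or sharp constant, against an adaptive nature. Games between a designer and a recruiter go back to \citet{blackwell1957}, where the recruiter guesses future assignments.

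The problem displayed above is one of Bayesian persuasion \citep{kamenica2011}, and our first step is a version of the duality in \citet{dworczak2024}. The idea of pooling states in pairs, and describing the pairs by differential equations, is due to \citet{hobson2012} in martingale transport and to \citet{kolotilin2023} in persuasion. Our objective has a kink and our state is unbounded, so we prove what we need directly.

\section{Setup in the diffusion regime}

There are $K\ge2$ treatments with known standard deviations $\sigma_a>0$. Let $\Delta$ be the probability simplex in $\R^K$. At each time $t\in[0,1]$ the agent chooses sampling proportions $\pi(t)\in\Delta$ and nature chooses means $\mu(t)\in\R^K$. Cumulative outcomes and sampling times start at zero and follow
\begin{equation}\label{eq:state}
dx_a=\mu_a(t)\pi_a(t)\,dt+\sigma_a\sqrt{\pi_a(t)}\,dB_a,\qquad dq_a=\pi_a(t)\,dt,
\end{equation}
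where the $B_a$ are independent Brownian motions. Each player has a private random seed. Each control is progressively measurable with respect to that player's seed and the path of $(x,q)$. At time $1$ the agent uses the path and the seed to choose $\fs\in\Delta$, a lottery over treatments or a division of the population among them.

We use the weak formulation of \eqref{eq:state}. The sampling rule must be such that the equation with $\mu\equiv0$ has a solution that is unique in law. Nature's strategy then acts through the Girsanov density
\begin{equation}\label{eq:girsanov}
\exp\Big\{\sum_a\sigma_a^{-2}\Big(\int_0^1\mu_a\,dx_a-\frac12\int_0^1\mu_a^2\,dq_a\Big)\Big\}.
\end{equation}
We require this density to have mean one, and we require $\E\int_0^1\|\mu\|\,dt<\infty$. The first condition always holds if $\mu$ changes only at finitely many fixed times.

Let $\theta=\int_0^1\mu(t)\,dt$. Regret is $\E\,\ell(\theta,\fs)$, where
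\[
\ell(\theta,p)=\max_a\theta_a-p\cdot\theta .
\]
The agent minimizes the supremum of regret over nature's strategies. When $K=2$ and $\mu$ is constant, this is the problem of \citet{adusumilli2022}. The loss $\ell$ is nonnegative and affine in $p$. As a function of $\theta$ it is convex, $2$-Lipschitz for $\|\cdot\|_\infty$, and unchanged by adding multiples of $\one=(1,\dots,1)$.

\section{Minimax optimal policy in the diffusion regime}\label{sec:K}

A \emph{signal} about an integrable random vector $W$ is a finitely valued random variable $G$, jointly distributed with $W$. Define
\[
\mathcal V(W)=\sup_G\ \E\max_a\big(\E[W_a\mid G]-W_a\big).
\]
Given any coupling of $W$ and $W'$, a signal about one is also a signal about the other, so
\begin{equation}\label{eq:lip}
|\mathcal V(W)-\mathcal V(W')|\le2\,\E\|W-W'\|_\infty .
\end{equation}
Let $Z$ be standard normal in $\R^K$. For $s\in(0,\infty)^K$, put
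\[
v_G(s)=\E\max_a s_a\big(\E[Z_a\mid G]-Z_a\big),\qquad v(s)=\sup_G v_G(s).
\]
Thus $v(s)=\mathcal V(s_1Z_1,\dots,s_KZ_K)$. The functions $v_G$ are convex, positively homogeneous and Lipschitz with a common constant, and $v$ inherits these properties. Taking $G$ constant and keeping two terms of the maximum gives
\begin{equation}\label{eq:coercive}
v(s)\ge\|s\|_\infty/\sqrt{2\pi}.
\end{equation}

Our candidate for minimax regret is
\begin{equation}\label{eq:V}
V^*=\min\Big\{v(s):\ \sum_a\sigma_a^2/s_a^2\le1\Big\}.
\end{equation}
The minimum is attained, by \eqref{eq:coercive}. By homogeneity the constraint binds at every minimizer. The minimizer $s^*$ is unique, because the midpoint of two minimizers would be a minimizer at which the constraint is slack. Set $\gamma_a^*=(\sigma_a/s_a^*)^2$, so that $\gamma^*\in\Delta$.

We solve the game in three steps.

\subsection*{1. A game in which nature sees the noise.}
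Let $W=(s_a^*Z_a)_a$. Suppose nature observes $W$ and then chooses $\theta$, while the agent observes $x=\theta+W$. Equivalently, nature chooses $x$. Against a rule $\varphi:\R^K\to\Delta$, the most that nature can obtain when $W=w$ is
\[
h_\varphi(w)=\sup_x\ \ell\big(x-w,\varphi(x)\big).
\]
We show that $\min_\varphi\E h_\varphi(W)=V^*$.

The set of all functions $\varphi:\R^K\to\Delta$ is convex, and it is compact in the product topology. Let $\mathcal N$ be the convex set of joint laws of $(X,W)$ under which $W$ has its given law and $X$ takes finitely many values. The payoff $L(\varphi,\nu)=\E_\nu\,\ell(X-W,\varphi(X))$ is affine in each argument and continuous in $\varphi$. Under these conditions the minimax theorem of \citet{fan1953} states that
\[
\min_\varphi\sup_{\nu\in\mathcal N}L(\varphi,\nu)=\sup_{\nu\in\mathcal N}\min_\varphi L(\varphi,\nu).
\]

Consider the left side. Since $h_\varphi$ is a supremum of continuous functions, it is already the supremum over some sequence $x_1,x_2,\dots$. Letting $X$ be the best of the first $m$ points and using monotone convergence gives $\sup_\nu L(\varphi,\nu)=\E h_\varphi(W)$.

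On the right side, subadditivity of the maximum gives
\begin{align*}
\min_\varphi L(\varphi,\nu)&=\E\max_a(X_a-W_a)-\E\max_a\big(X_a-\E[W_a\mid X]\big)\\
&\le\E\max_a\big(\E[W_a\mid X]-W_a\big)\le V^*.
\end{align*}
If $X=\E[W\mid G]$ for a signal $G$, then $\E[W\mid X]=X$ and the first line equals $\E\max_a(\E[W_a\mid G]-W_a)$. The right side is therefore $V^*$.

Let $h$ be the function $h_\varphi$ for a minimizing $\varphi$. It is a supremum of convex $2$-Lipschitz functions and has finite mean, so it is finite, convex and $2$-Lipschitz. The correspondence
\[
x\mapsto\{p\in\Delta:\ \ell(x-w,p)\le h(w)\text{ for all }w\}
\]
has nonempty compact values and a closed graph. It thus has a Borel selection $\varphi^*$, which satisfies
\begin{equation}\label{eq:cert}
\ell\big(x-w,\varphi^*(x)\big)\le h(w)\quad\text{for all }x,w,\qquad \E h(W)=V^*.
\end{equation}

\subsection*{2. The agent's guarantee.}
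Let the agent use $\pi(t)\equiv\gamma^*$, and put $X_a=x_a(1)/\gamma_a^*$. By \eqref{eq:state},
\[
X_a=\theta_a+s_a^*B_a(1).
\]
Nature controls the dependence between the two terms, but it cannot alter the law of the second. By \eqref{eq:cert}, the rule $\fs=\varphi^*(X)$ has regret at most $V^*$ against every strategy of nature.

\subsection*{3. Nature's guarantee.}
Fix $\varepsilon\in(0,1/K)$ and let $T=1-K\varepsilon$. Nature draws independent $\xi_a\sim N(0,\sigma_a^2/\varepsilon)$ and sets $\mu(t)=\xi$ on $[0,T]$. Let $\mathcal D$ consist of the agent's seed and the path up to time $T$. By \eqref{eq:girsanov} and Bayes' rule, under any sampling rule the $\xi_a$ are independent and normal given $\mathcal D$, with means and variances
\[
m_a=\frac{x_a(T)}{q_a(T)+\varepsilon},\qquad s_a^2=\frac{\sigma_a^2}{q_a(T)+\varepsilon}.
\]
Hence $Z_a=(m_a-\xi_a)/s_a$ defines a standard normal vector that is independent of $\mathcal D$ and known to nature. Our choice of $T$ gives $\sum_a\sigma_a^2/s_a^2=1$, so $v(s)\ge V^*$.

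The random vector $s$ lies in a fixed compact set, and the $v_G$ have a common Lipschitz constant. There is therefore a finite list of signals about $Z$ such that, for each possible $s$, some member satisfies $v_G(s)\ge v(s)-\varepsilon$. At time $T$, nature takes the first such member and draws $G$ given $Z$. It computes $\hat\xi=\E[\xi\mid\mathcal D,G]$, which depends only on $x(T)$, $q(T)$ and $G$, and sets
\[
\mu(t)=-\frac{T}{1-T}\,\hat\xi\qquad\text{for }T<t\le1 .
\]
The average means are then
\[
\theta_a=T(\xi_a-\hat\xi_a)=T\,s_a\big(\E[Z_a\mid\mathcal D,G]-Z_a\big).
\]

The factor of \eqref{eq:girsanov} that comes from $(T,1]$ is a function of the path and $G$ alone. Given $(\mathcal D,G)$, the rest of the path thus carries no information about $\xi$. It follows that $\theta$ has conditional mean zero given everything the agent knows, so $\E[\fs\cdot\theta]=0$ for every implementation rule. Regret equals
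\begin{equation}\label{eq:lower}
\E\max_a\theta_a\ \ge\ T\big(\E\,v(s)-\varepsilon\big)\ \ge\ (1-K\varepsilon)(V^*-\varepsilon).
\end{equation}
Letting $\varepsilon\to0$ matches the bound of Step 2.

If the sampling rule is a constant $\gamma\ne\gamma^*$, then $s_a=\sigma_a/\sqrt{T\gamma_a+\varepsilon}$. The middle term of \eqref{eq:lower} then tends to $v((\sigma_a/\sqrt{\gamma_a})_a)>V^*$, or to infinity if some $\gamma_a=0$. We have proved the following.

\begin{thm}\label{thm:K}
In the game of Section 2, for every $K\ge2$, minimax regret over all adaptive policies equals $V^*$. It is attained by $\pi(t)\equiv\gamma^*$ and $\fs=\varphi^*(X)$, where $X_a=x_a(1)/\gamma^*_a$. No other constant sampling rule attains it. For every $\eta>0$, nature has a strategy that changes the means only once and forces regret at least $V^*-\eta$ on every policy.
\end{thm}

\subsection*{Discussion of the minimax policy}
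The proof in \citet{adusumilli2022} rests on a prior that makes the agent indifferent among sampling rules, and such priors are constructed there only for two arms. Step 3 produces a different kind of indifference, which is available for every $K$. Nature cancels the posterior mean, and so leaves the agent indifferent among implementation rules. The design then matters only through the posterior variances, and a constant allocation controls these as well as any other rule.

If all $\sigma_a=\sigma$, symmetry and uniqueness give $\gamma^*=\one/K$ and $V^*=\sigma\sqrt K\,v(\one)$. In this case
\begin{equation}\label{eq:many}
V^*=(1+o(1))\,\sigma\sqrt{8K\log K}\qquad\text{as }K\to\infty .
\end{equation}
To see this, let $e_k\sim\sqrt{2\log k}$ be the expected maximum of $k$ independent standard normals. Jensen's inequality gives $v(\one)\le2e_K$. For the reverse bound, form $m$ disjoint groups of $k=\lfloor K/m\rfloor$ arms and pick one group at random. Let $G$ list the arm with the smallest $Z_a$ in that group and the arm with the largest $Z_a$ in each other group. The list does not reveal which group was picked, so every listed arm has $\E[Z_a\mid G]=(1-2/m)e_k$. Evaluating the maximum at the listed arm of the picked group gives $v(\one)\ge(2-2/m)e_k$. Now take $m=\lceil\log K\rceil$.

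For comparison, suppose that the means vary over time without reacting to the data. Then $\theta$ is independent of the noise, and uniform sampling followed by adoption of the apparent winner has regret at most $\sigma\sqrt K\,e_K$. With many arms, nature's ability to react therefore multiplies minimax regret by at least $2-o(1)$.

\section{The case of two arms}\label{sec:two}

Label the treatments $1$ and $0$. In this section $Z$ is a scalar standard normal, with density $f$ and distribution function $\Phi$. Since $\max(u_1,u_0)=u_0+(u_1-u_0)_+$, we have
\[
v(s)=\kappa\sqrt{s_1^2+s_0^2},\qquad\kappa:=\sup_G\ \E\big(\E[Z\mid G]-Z\big)_+ .
\]
So \eqref{eq:V} amounts to minimizing the variance of the estimated treatment effect. Its solution is the Neyman allocation $\gamma_a^*=\sigma_a/(\sigma_1+\sigma_0)$, with $V^*=(\sigma_1+\sigma_0)\kappa$.

Under this allocation, consider the statistic $\tau=\tau(1)$, where
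\[
\tau(t)=\frac{x_1(t)}{\sigma_1}-\frac{x_0(t)}{\sigma_0}.
\]
It satisfies $\tau=\delta+Z$, with $\delta=(\theta_1-\theta_0)/(\sigma_1+\sigma_0)$. We measure regret in units of $\sigma_1+\sigma_0$ and write $\bar p=1-p$. The loss from adopting treatment $1$ with probability $p$ is
\[
\ell(\delta,p)=\delta_+-p\delta=\max\{\bar p\delta,-p\delta\}.
\]
We define $h_\varphi$ as before, now for $\varphi:\R\to[0,1]$. As in Step 2 above, the rule $\varphi(\tau)$ has regret at most $\E h_\varphi(Z)$. In particular $\kappa\le\E h_\varphi(Z)$ for every Borel $\varphi$.

\subsection*{1. A differential equation.}
Nature's optimal signal will pool a positive value $y(p)$ of $Z$ with a negative value $-z(p)$. For $c>0$, consider the system
\begin{equation}\label{eq:ode}
y'=\frac{2(y+z)\,\bar pf(z)}{\bar p^2f(z)+p^2f(y)},\qquad
z'=-\frac{2(y+z)\,pf(y)}{\bar p^2f(z)+p^2f(y)},
\end{equation}
with $y(1/2)=z(1/2)=c$. It implies
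\begin{equation}\label{eq:two}
\bar py'-pz'=2(y+z),\qquad pf(y)y'=-\bar pf(z)z'.
\end{equation}
Put $\chi=\bar py-pz$. The first identity in \eqref{eq:two} gives $\chi'=y+z$, and hence
\begin{equation}\label{eq:chi}
(p\chi)'=y,\qquad(\bar p\chi)'=z,\qquad y=\frac{A}{\bar p^2}+\frac{pz}{\bar p},
\end{equation}
where $A(p)=\bar p\chi(p)=\int_{1/2}^pz$.

We claim that for some $c$, as $p$ goes from $1/2$ to $1$, the function $z$ decreases to $0$ and $y$ increases to $\infty$.

While $z>0$, the function $y$ increases and $z$ decreases, and \eqref{eq:chi} prevents $y$ from exploding before $p=1$. So either $z$ reaches zero at some $p<1$, or it is positive on $[1/2,1)$. In the latter case $y\to\infty$, by \eqref{eq:chi}. Let $C_-$ be the set of $c$ for which $z$ reaches zero before $1$. Let $C_+$ be the set for which it does not, and $z(1-)>0$. We show that both sets are open and nonempty. We use the following consequence of \eqref{eq:two}:
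\begin{equation}\label{eq:mass}
\Phi(z(p_0))-\Phi(z(p))=\int_{p_0}^p\frac r{1-r}\,f(y(r))\,y'(r)\,dr .
\end{equation}

The set $C_-$ is open because $z'<0$ at the first zero of $z$. If $c\notin C_-$, then \eqref{eq:mass} with $p_0=1/2$ and $p\to1$ gives $\Phi(c)-1/2\ge1-\Phi(c)$. So $C_-$ contains every $c<\Phi^{-1}(3/4)$.

Next let $c>2$. While $z\ge c/2$, \eqref{eq:chi} gives $p/\bar p\le2y/c$. Then \eqref{eq:mass} yields
\[
\Phi(c)-\Phi(z)\le2f(c)/c<cf(c)/2\le\Phi(c)-\Phi(c/2).
\]
Thus $z$ never reaches $c/2$, and $c\in C_+$.

Finally, for $p\ge p_0>1/2$ and while $z>0$, \eqref{eq:chi} gives $1/\bar p\le\sqrt{y/A(p_0)}$. The right side of \eqref{eq:mass} is therefore at most
\[
A(p_0)^{-1/2}\int_{y(p_0)}^\infty\sqrt u\,f(u)\,du .
\]
If $c\in C_+$, this bound is strictly less than $\Phi(z(p_0))-1/2$ for some $p_0$ near $1$. That inequality persists for nearby $c$, and it keeps $z$ bounded away from zero. So $C_+$ is open.

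Two disjoint nonempty open sets cannot cover $(0,\infty)$. Any $c$ outside both proves the claim, and we fix such a $c$. Extend the solution to $(0,1)$ by $y(p)=z(1-p)$ and $z(p)=y(1-p)$, a symmetry of \eqref{eq:ode}. Then $y$ is an increasing and $z$ a decreasing bijection from $(0,1)$ to $(0,\infty)$. Moreover $\chi(1-p)=-\chi(p)$, and
\[
\bar p\chi(p)\to b:=\int_{1/2}^1z>0\qquad\text{as }p\to1.
\]
So $\chi$ is an increasing bijection from $(0,1)$ to $\R$. Our candidate rule is $\varphi^*=\chi^{-1}$.

\subsection*{2. Verification.}
The value $h_{\varphi^*}(w)$ is the supremum over $p$ of the two functions
\[
p\,(w-\chi(p))\qquad\text{and}\qquad\bar p\,(\chi(p)-w).
\]
By \eqref{eq:chi} their derivatives in $p$ are $w-y(p)$ and $z(p)+w$. The first function tends to $b$ as $p\to0$, and the second tends to $b$ as $p\to1$. For $w>0$, the second is increasing and so stays below $b$. The first rises from $b$ to a maximum at the point where $y(p)=w$. The case $w<0$ is symmetric.

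Define $P$ by $y(P)=Z$ if $Z>0$, and by $z(P)=-Z$ if $Z<0$. We have just shown that
\[
h_{\varphi^*}(Z)=\ell(\chi(P)-Z,P).
\]
The two branches contribute $f(y)y'$ and $-f(z)z'$ to the density of $P$. By \eqref{eq:two} these are in the ratio $\bar p:p$. Hence $\E[Z\mid P]=\chi(P)$, and
\[
\kappa\le\E h_{\varphi^*}(Z)=\E\big(\E[Z\mid P]-Z\big)_+\le\kappa .
\]
The last inequality follows by approximating $P$ with finite partitions and using martingale convergence. So $\varphi^*(\tau)$ is minimax. Since $Z-\chi(P)$ has mean zero and $y-\chi=p(y+z)$, we also get
\begin{equation}\label{eq:kappa}
\kappa=\E\big(Z-\chi(P)\big)_+=\int_0^1p\,(y+z)\,f(y)\,y'\,dp .
\end{equation}

\subsection*{3. Uniqueness.}
Let $\varphi$ be any Borel rule. Define $\tilde h$ like $h_\varphi$, but with $x$ restricted to the Lebesgue points of $\varphi$. We first show that the maximum regret of $\varphi(\tau)$ is at least $\E\tilde h(Z)$.

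Fix Lebesgue points $x_1,\dots,x_m$. Nature sets $\mu=0$ until time $T$ and observes $w=\tau(T)$. It picks the $j$ that maximizes $\ell(x_j-w,\varphi(x_j))$, and uses constant means on $(T,1]$ that make $\delta=x_j-w$. Then $\tau$ equals $x_j$ plus an independent $N(0,1-T)$ error. As $T\to1$, regret tends to $\E\max_j\ell(x_j-Z,\varphi(x_j))$. Monotone convergence along a suitable sequence $x_1,x_2,\dots$ gives the claim.

For the rule $\mathbb I\{\tau\ge0\}$ we have $\tilde h(w)=h_\varphi(w)=|w|$. Its maximum regret is therefore exactly $\sqrt{2/\pi}$.

Now suppose that $\varphi(\tau)$ is minimax, so that $\E\tilde h(Z)\le\kappa$. Put $r(p)=\varphi(\chi(p))$. Since $\chi(P)$ has a density, almost surely
\[
\tilde h(Z)\ge\ell\big(\chi(P)-Z,r(P)\big).
\]
The right side has mean $\kappa$, so equality holds almost surely. For almost every $p$, the line $w\mapsto r(p)(w-\chi(p))$ therefore supports the finite convex function $\tilde h$ at $y(p)$. The locally absolutely continuous function $H=\tilde h\circ y$ thus satisfies, almost everywhere,
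\[
H=rp\,(y+z),\qquad H'=ry'=\frac{y'}{p\,(y+z)}\,H .
\]
The positive function $p^2(y+z)$ solves the same linear equation, because \eqref{eq:chi} gives $y'=2(y+z)+p(y+z)'$. So $H$ is a constant multiple of it, and $r=\lambda p$ almost everywhere. The same argument at $-z(p)$ gives $1-r=\lambda'\bar p$. Adding the two identities forces $\lambda=\lambda'=1$. Hence $\varphi=\varphi^*$ almost everywhere. The constant $c=\chi'(1/2)/2$ is then unique as well.

\subsection*{4. The size of $\kappa$.}
Consider the linear rule
\begin{equation}\label{eq:linear}
\varphi_L(x)=\min\{1,\max\{0,(1+x)/2\}\}.
\end{equation}
From $(1+x)(w-x)/2\le(1+w)^2/8$ and symmetry, we get $h_{\varphi_L}(w)\le(1+|w|)^2/8$. Hence
\[
\kappa\le\E h_{\varphi_L}(Z)\le\tfrac14\big(1+\sqrt{2/\pi}\big)<0.4495 .
\]
For a lower bound, let $G$ report whether $Z$ lies in $I=(-0.6,0)\cup(1.3,\infty)$, in $-I$, or in neither. The conditional means are $m$, $-m$ and $0$, where
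\[
m=\frac{f(1.3)+f(0.6)-f(0)}{\Phi(-1.3)+\Phi(0.6)-1/2}=0.3275\ldots
\]
This signal gives
\[
\kappa\ge2\big\{f(1.3)-m\,\Phi(-1.3)\big\}+f(0.6)-f(1.3)>0.441 .
\]
The next theorem collects these findings.

\begin{thm}\label{thm:two}
Let $K=2$ in the game of Section 2.

(i) The Neyman allocation is minimax optimal. Minimax regret is $(\sigma_1+\sigma_0)\kappa$, where $\kappa$ is given by \eqref{eq:kappa} and $0.441<\kappa<0.4495$.

(ii) Under this allocation, it is minimax to adopt treatment $1$ with probability $\varphi^*(\tau)=\chi^{-1}(\tau)$. Up to null sets, this is the only minimax rule that is a function of $\tau$. The function $\varphi^*$ is continuous and strictly increasing, and $1-\varphi^*(x)=\varphi^*(-x)\sim b/x$ as $x\to\infty$.

(iii) Under the same allocation, adopting the treatment with the higher average outcome has maximum regret $(\sigma_1+\sigma_0)\sqrt{2/\pi}$.
\end{thm}

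\subsection*{Discussion of the minimax policy}
With constant means, the counterpart of $\kappa$ is $\max_\delta\delta\Phi(-\delta)\approx0.17$. Time variation alone does not change this number: if nature ignores the data, then $\delta$ is independent of $Z$ and the rule $\mathbb I\{\tau\ge0\}$ keeps its guarantee. The whole increase comes from nature's ability to react. Offsetting it takes nearly seven times as many observations.

Randomized minimax rules are known to arise under partial identification \citep{stoye2012} and under nonlinear regret \citep{kitagawa2022}. The reason here is different. If the rule jumps at some value of the statistic, nature can steer the statistic to whichever side of the jump hurts the agent.

Approximate numerical integration, which is not used in any proof, gives $c\approx0.91$ and $b\approx0.12$. At $\tau=1.96$, the optimal rule thus still adopts the apparent loser about $6\%$ of the time. In practice the linear rule \eqref{eq:linear} is a good substitute, since Step 4 shows that its maximum regret is within $2\%$ of the optimum.

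\section{Asymptotics with bounded outcomes}

Step 3 of Section \ref{sec:K} uses means that are large on the diffusion scale. We now show that the same value arises when outcomes are bounded. There is no exogenous noise in this model, and the randomness of the assignments takes its place.

\begin{asm1}
(i) In each period $i=1,\dots,n$, nature chooses potential outcomes $Y_i\in[0,1]^K$. It may use a private seed and the earlier assignments, but not the current assignment.

(ii) The agent chooses the assignment $A_i$ using a private seed and past observations, and observes only $Y_i(A_i)$.

(iii) Regret is $\E\,\ell(\theta,\fs)$, where $\theta=n^{-1}\sum_iY_i$.
\end{asm1}

Let $R_n$ be minimax regret in this game. Take $V^*$, $h$ and $\varphi^*$ from Section \ref{sec:K} with every $\sigma_a=1/2$, so that $V^*=\sqrt K\,v(\one)/2$. Define
\[
X_a=\frac K{\sqrt n}\sum_{i=1}^n\mathbb I\{A_i=a\}\big(Y_i(a)-\tfrac12\big).
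\]

\begin{thm}\label{thm:bounded}
Suppose that Assumption 1 holds and that $K\ge2$ is fixed. Then $\sqrt n\,R_n\to V^*$. The limit is attained by independent uniform assignments together with $\fs=\varphi^*(X)$. For $K=2$ the limit is $\kappa$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $u_i=Y_i-\one/2$, and define $D_i\in\R^K$ by
\[
D_i(a)=\big(K\,\mathbb I\{A_i=a\}-1\big)u_i(a).
\]
Then $X=\sqrt n(\theta-\one/2)+W_n$, where $W_n=n^{-1/2}\sum_iD_i$. By \eqref{eq:cert}, $\sqrt n$ times regret is at most $\E h(W_n)$. Given the past and nature's seed, $D_i$ is bounded, has mean zero, and has covariance
\[
K\,\mathrm{diag}\big(u_i(a)^2\big)-u_iu_i^\top\preceq(K/4)I .
\]

We apply Lindeberg's replacement argument to $h_\eta(w)=\E h(w+\eta Z)$. This function is convex, is within $O(\eta)$ of $h$, and has third derivatives of size $O(\eta^{-2})$. Replace $D_n,\dots,D_1$ in turn by independent $N(0,(K/4)I)$ vectors. In each replacement the first-order terms vanish in expectation. The second-order term cannot decrease, because the Hessian is positive semidefinite. The remainder is $O(\eta^{-2}n^{-3/2})$. Taking $\eta=n^{-1/6}$ gives $\E h(W_n)\le V^*+O(n^{-1/6})$, uniformly over nature's strategies.

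\emph{Lower bound.} Fix $\varepsilon\in(0,1/2)$, and let $N=\lfloor(1-\varepsilon)n\rfloor$ and $m=\lceil\sqrt n\rceil$. All error terms below are uniform over the agent's policies. Nature draws independent uniform variables $U_i$ and sets $Y_i(a)=\mathbb I\{U_i\le\rho_i(a)\}$, with $\rho_i$ chosen as follows.

For $i\le N$ it uses $\rho_i=\xi$, where the $\xi_a$ are independent $\mathrm{Beta}(m,m)$. Let $\mathcal D$ be the agent's information after period $N$, and let $N_a$ be the number of assignments to $a$ so far. Given $\mathcal D$, the $\xi_a$ are independent beta variables whose parameters sum to $M_a=2m+N_a$. Put $W=\E[\xi\mid\mathcal D]-\xi$, and let $\mathcal V_{\mathcal D}$ be the value of $\mathcal V$ at the conditional law of $W$. There are only finitely many such laws. Nature draws a signal $G$ that comes within $1/n$ of $\mathcal V_{\mathcal D}$, and computes $\hat\xi=\E[\xi\mid\mathcal D,G]$. For $i>N$ it sets
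\[
\rho_i(a)=\frac12-\frac N{n-N}\Big(\hat\xi_a-\frac12\Big),\qquad\text{truncated to }[0,1].
\]

The average of the $\rho_i$ is
\[
\bar\rho=\one/2+(N/n)(\xi-\hat\xi)+r,
\]
where the truncation error satisfies $|r_a|\le(|\hat\xi_a-1/2|-\varepsilon/2)_+$. By Jensen's inequality,
\[
\E|r_a|\le(2/\varepsilon)^3\,\E(\xi_a-1/2)^4=O(1/n).
\]
Next, $Y_i(a)-Y_i(a')$ has conditional mean $\rho_i(a)-\rho_i(a')$. Its second moment is $\E|\rho_i(a)-\rho_i(a')|=O(m^{-1/2})$. By orthogonality of martingale increments, $\theta_a-\theta_{a'}$ is within $o(n^{-1/2})$ of $\bar\rho_a-\bar\rho_{a'}$ in $L^1$. Since $\ell$ is Lipschitz and depends only on such differences, regret equals
\[
(N/n)\,\E\,\ell(\xi-\hat\xi,\fs)+o(n^{-1/2}).
\]
Observations after period $N$ depend on $\xi$ only through $(\mathcal D,G)$. So $\E[\fs\cdot(\xi-\hat\xi)]=0$, and regret is at least $(N/n)\,\E\mathcal V_{\mathcal D}-o(n^{-1/2})$.

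It remains to bound $\mathcal V_{\mathcal D}$. By Chebyshev's inequality, with probability tending to one every posterior mean is within $n^{-1/8}$ of $1/2$. Put $s_a=1/(2\sqrt{M_a})$. On this event, the conditional law of $W_a/s_a$ converges uniformly to $N(0,1)$ in the $1$-Wasserstein distance. Indeed, along any sequence of such posteriors, both beta parameters diverge and their ratio tends to one. The law therefore converges weakly to $N(0,1)$, and its second moment is bounded. By \eqref{eq:lip} and \eqref{eq:coercive},
\[
\mathcal V_{\mathcal D}\ge v(s)-o(1)\|s\|_\infty\ge(1-o(1))\,v(s).
\]
For large $n$ we have $\sum_aM_a=N+2Km\le n$. Then $\sqrt n\,s$ is feasible in \eqref{eq:V}, and $v(s)\ge V^*/\sqrt n$. Off the event, $\mathcal V_{\mathcal D}\ge0$. Thus $\liminf\sqrt nR_n\ge(1-\varepsilon)V^*$, and $\varepsilon$ was arbitrary.
\end{proof}

The adversary in this proof changes the success probabilities once, and it keeps them within $O_p(n^{-1/4})$ of one-half. For two arms there is also a finite-sample guarantee. The difference of the coordinates of $W_n$ has second moment at most one. The bound on $h_{\varphi_L}$ then shows that $\varphi_L(X_1-X_0)$ has regret at most $1/(2\sqrt n)$ for every $n$.

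These values may be compared with the case of i.i.d.\ outcomes in $[0,1]$, where regret is measured at the population means. There the two-arm constant is about $0.17$ \citep{schlag2006,stoye2009}, and with $K$ arms minimax regret is of order $\sqrt{K/n}$ \citep{audibert2009,bubeck2011}. By \eqref{eq:many}, the limit in Theorem \ref{thm:bounded} instead grows like $\sqrt{2K\log K}$.

\section{Conclusion}

When nature may revise the means freely in response to the data, and regret is measured at their time averages, adaptive sampling has no minimax value for any number of arms. What changes is the final decision. With two arms the agent keeps the Neyman allocation, but should randomize between the treatments however strong the evidence. For three or more arms we have characterized the allocation and the value through a convex program, without solving it in closed form. Our results do not settle the game with three or more arms and constant means. It would also be interesting to know how far nature's revisions can be restricted before adaptive sampling starts to pay.

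\end{document}
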